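# Which Implication Problems Depend on the Semiring?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when implication between dependencies over finite semiring-annotated relations is independent of the semiring. All semirings are positive, and they are commutative and multiplicatively cancellative whenever independence atoms occur. We prove that functional dependencies, marginal identities and marginal distribution equivalences of arbitrary arity have the same implication problem over every positive semiring, although this problem is undecidable. In particular, relations, bags and probability distributions obey the same inferences for these atoms. The proof converts any annotated relation into a bag that satisfies exactly the same atoms, using the F-inverse cover theorem of Auinger, Bitterlich and Otto. We then classify all unions of thirteen classes of atoms from semiring team semantics: exactly three maximal unions have a semiring-independent implication problem. As applications, we obtain Armstrong relations for these three classes, and complete axiomatizations and polynomial-time algorithms for two classes left open by Hirvonen.

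## 1 Introduction

The same constraint can be read in a relation, in a bag, or in a probability distribution. For instance, the marginal identity $\bar x\approx\bar y$ says of a relation that two projections are equal, and of a distribution that two random vectors are identically distributed. The $K$-relations of Green, Karvounarakis and Tannen [11] and the $K$-teams of Barlag et al. [2] turn the choice of reading into the choice of a semiring $K$. A basic question is when this choice affects logical implication.

Earlier work answers the question for several decidable classes. Hannula [12] showed that the choice is irrelevant for marginal identities alone, and for functional dependencies with saturated conditional independence. Hirvonen [16] related functional dependencies with *unary* marginal identities to their relational counterparts. In [18], she carried the axiomatizations of [7, 14, 16, 17] over to classes of additively cancellative or idempotent semirings. The choice does matter for inclusion dependencies [13, 18] and for conditional independence [25].

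Each of the positive results exhibits one axiomatization that is complete for many semirings. This method is unavailable for functional dependencies with marginal identities of higher arity, which have no effective complete axiomatization (Theorem 16). Nor can one simply put probabilities on a relational counterexample, even after adding rows to it (Example 4).

We show that the semiring is nevertheless irrelevant for this class, and we find all combinations of the atoms of [18] for which it is irrelevant. The abbreviations and the admissible semirings are defined in Section 2.

**Theorem 1.** *Let $\mathcal C$ be a union of some of the classes UFD, FD, UMI, MI, UMDE, MDE, IA, SCI, CI, UIND, IND, UMDI and MDI. For implication over finite teams, the following are equivalent.*

1. *The implication problem for $\mathcal C$ is the same over all semirings admissible for $\mathcal C$.*
2. *It is the same over $\mathbb B$ and $\mathbb R_{\ge0}$.*
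3. *$\mathcal C$ is contained in one of*
$$\mathcal C_1=\mathrm{FD{+}MI{+}MDE},\qquad \mathcal C_2=\mathrm{UFD{+}MI{+}UMDE{+}IA},\qquad \mathcal C_3=\mathrm{FD{+}UMI{+}UMDE{+}SCI}.$$

For each of the three classes, we replace an arbitrary $K$-team by a single bag that satisfies exactly the same atoms, in whichever admissible semiring it is read. The central case is $\mathcal C_1$. Its one deep ingredient is the theorem of Auinger, Bitterlich and Otto [1] that finite inverse monoids have finite F-inverse covers. Table 1 summarizes the results. Its third and fourth rows are listed as open in [18, Table 1].

| Class | Independent of the semiring | Effective complete axiomatization | Complexity |
|---|---|---|---|
| FD+MI+MDE | yes | no | undecidable |
| UFD+MI+UMDE+IA | yes | no | undecidable |
| FD+UMI+UMDE+SCI | yes | yes | in P |
| UFD+UMI+UMDE+IA | yes | yes | in P |
| FD+IA, MDE+IA, SCI+IA, SCI+MI, SCI+MDE | no | not treated | not treated |

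*Table 1. The first row holds over all positive semirings, and the next three over all positive, commutative and multiplicatively cancellative semirings.*

## 2 Preliminaries

### 2.1 Semirings

A semiring is *positive* if $0\ne1$ and sums and products of nonzero elements are nonzero. All our semirings are positive. A commutative semiring is *multiplicatively cancellative* if $hk=hk'$ and $h\neq0$ imply $k=k'$. Such a semiring embeds in a positive semifield [12, Lemma 1]. The Boolean semiring $\mathbb B$, the natural numbers $\mathbb N$ and the nonnegative reals $\mathbb R_{\geq0}$ give the relational, bag and probabilistic semantics.

### 2.2 $K$-Teams and Dependencies

Let $D$ be a finite set of variables and $A$ a finite set of values. A *$K$-team* over $D$ is a function $\mathbb X\colon X\to K$, where $X$ is a set of assignments $D\to A$. Assignments of weight zero play no role, and the empty team satisfies every atom. We therefore assume that $X$ is nonempty and all weights are nonzero. We call $X$ the *support* and also regard it as a $\mathbb B$-team.

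For a tuple $\bar x$ of variables, put
$$\lambda_{\bar x}(\bar a)=\sum_{s(\bar x)=\bar a}\mathbb X(s),\qquad X(\bar x)=\{s(\bar x):s\in X\}.$$
By positivity, $\lambda_{\bar x}(\bar a)\neq0$ iff $\bar a\in X(\bar x)$. We use the following atoms from [18].

- **FD.** The functional dependency $\bar x\to\bar y$ holds if assignments that agree on $\bar x$ agree on $\bar y$.
- **MI.** The marginal identity $\bar x\approx\bar y$ holds if $\lambda_{\bar x}=\lambda_{\bar y}$.
- **MDE.** The marginal distribution equivalence $\bar x\approx^*\bar y$ holds if $\lambda_{\bar x}$ and $\lambda_{\bar y}$ have the same multiset of nonzero values.
- **CI.** The conditional independence $\bar y\perp_{\bar x}\bar z$ holds if $\lambda_{\bar x\bar y\bar z}(\bar a\bar b\bar c)\lambda_{\bar x}(\bar a)=\lambda_{\bar x\bar y}(\bar a\bar b)\lambda_{\bar x\bar z}(\bar a\bar c)$ for all $\bar a,\bar b,\bar c$. It is an independence atom (**IA**), written $\bar y\perp\bar z$, if $\bar x$ is empty. It is saturated (**SCI**) if it mentions all of $D$.
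- **IND.** The weighted inclusion $\bar x\le\bar y$ holds if $\lambda_{\bar x}\le\lambda_{\bar y}$ pointwise.
- **MDI.** The distribution inclusion $\bar x\subseteq^*\bar y$ is defined like MDE, with inclusion of multisets.

The tuples in MI, MDE, IND and MDI atoms are repetition-free. The prefix U restricts both tuples to length one, and UFD also includes the constancy atoms $\emptyset\to y$. The tuples of a CI may overlap. An SCI with overlaps is equivalent to an FD together with an SCI without overlaps.

A positive semiring is *admissible* for a class if it meets the standing assumptions of [18]. It must be commutative and multiplicatively cancellative if IAs, SCIs or CIs occur, and totally ordered with least element $0$ if weighted inclusions occur.

## 3 Implication Problems and Replicas

### 3.1 Implication Problems

For a finite set $\Sigma\cup\{\tau\}$ of atoms over $D$, we write $\Sigma\models_K\tau$ if every $K$-team over $D$ that satisfies $\Sigma$ satisfies $\tau$. A class is *invariant* if it satisfies condition 1 of Theorem 1.

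**Definition.** A *$\mathcal C$-replica* of a $K$-team $\mathbb X$ is an $\mathbb N$-team $\mathbb Y$ over the same variables, with support $Y$, such that for every $\sigma\in\mathcal C$:

- **(R1)** if $\mathbb X\models\sigma$, then $\mathbb Y\models\sigma$;
- **(R2)** if $\mathbb X\not\models\sigma$, then $Y\not\models\sigma$ as a $\mathbb B$-team.

**Lemma 2.** *Let $\mathcal C$ consist of FDs, MIs, MDEs and CIs, let $\mathbb Y$ be a $\mathcal C$-replica of $\mathbb X$, and let $L$ be admissible. The image of $\mathbb Y$ under the canonical map $\mathbb N\to L$ satisfies exactly the same $\mathcal C$-atoms as $\mathbb X$. Hence $\mathcal C$ is invariant if all teams over admissible semirings have $\mathcal C$-replicas.*

*Proof.* A semiring homomorphism that sends only $0$ to $0$ preserves supports and commutes with marginals. It therefore preserves the four kinds of atoms. By positivity, both $\mathbb N\to L$ and the support map $L\to\mathbb B$ are such homomorphisms. The first transfers the true atoms, by (R1). The second excludes the false ones, by (R2). So every counterexample over $K$ yields one over $L$. ∎

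We sometimes describe a replica as a random assignment with rational probabilities. Clearing denominators turns it into an $\mathbb N$-team.

### 3.2 The Functions on a Team

Fix a $K$-team $\mathbb X$, and let $V$ be the finite set of all functions $X\to A$. A variable $x$ also denotes the function $s\mapsto s(x)$. Distinct variables may denote the same function.

The *law* $\lambda_{\bar v}$ of a tuple $\bar v\in V^n$ is defined by summing weights, as for variables. For $f\colon A^n\to A$, where $n\geq0$, let $f(\bar v)\in V$ be the pointwise composite. A subset of $V$ is *closed* if it is closed under all these operations. The least closed set containing $\bar v$ is
$$\langle\bar v\rangle=\{f(\bar v)\mid f\colon A^n\to A\}.$$
It consists of the functions that are constant on the fibres of $\bar v$. An *isometry* is a bijection $\varphi$ between two closed sets such that $\lambda_{\varphi\bar v}=\lambda_{\bar v}$ for every tuple $\bar v$ from its domain.

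**Lemma 3.**

1. *Every isometry satisfies $\varphi(f(\bar v))=f(\varphi\bar v)$. The isometries form a finite inverse monoid of partial bijections of $V$.*
2. *$\lambda_{\bar v}=\lambda_{\bar w}$ iff some isometry maps $\bar v$ to $\bar w$.*
3. *$\mathbb X\models\bar x\approx^*\bar y$ iff $\langle\bar x\rangle$ and $\langle\bar y\rangle$ are isometric.*

*Proof.* Tuples with the same law take the same values, so an isometry preserves every equation $w=f(\bar v)$. It follows that isometries map closed subsets onto closed sets. Intersections of closed sets are closed, so composites of isometries are isometries. So are inverses and the identity of $V$. This proves 1.

Let $b$ be a weight-preserving bijection from the values of $\bar w$ to the values of $\bar v$. The expressions $f(\bar v)$ and $f(b(\bar w))$ parametrize $\langle\bar v\rangle$ and $\langle\bar w\rangle$ bijectively by the $A$-valued functions $f$ on the values of $\bar v$. The laws of corresponding tuples are given by the same sums. Hence $f(\bar v)\mapsto f(b(\bar w))$ is an isometry. This gives the forward directions of 2 (take $b$ to be the identity) and 3.

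The converse of 2 is immediate. For the converse of 3, let $\varphi\colon\langle\bar x\rangle\to\langle\bar y\rangle$ be an isometry. Then $\varphi\bar x$ has the law of $\bar x$. It generates $\langle\bar y\rangle$, so it has the same fibres as $\bar y$. ∎

## 4 Invariant Classes

### 4.1 Functional dependencies and marginal atoms of arbitrary arity

We first show that a replica cannot in general be found by extending and reweighting the original team.

**Example 4.** Consider the relation $\{(a,b,c,ac,bc):a,b,c\in\{0,1\}\}$ over the variables $x,y,p,z,w$. As a $\mathbb B$-team it satisfies
$$xp\to z,\qquad xpz\approx ypw,\qquad xy\approx zw.$$
Take any probability distribution satisfying these atoms. By the first two, $x=y$ implies $z=w$. By the third, these two events have equal probability. So no row has $x\ne y$ and $z=w$. Our relation has such a row, namely $(0,1,0,0,0)$.

We build the replica from a finite group instead. The following is the F-inverse cover theorem in its premorphism form (see Section 2 of [1]), stated for monoids of partial bijections.

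**Theorem 5** (Auinger, Bitterlich and Otto [1]). *Let $S$ be a set of partial bijections of a finite set $V$ that contains $\mathrm{id}_V$ and is closed under composition and inverses. There are a finite group $G$ and a map $\psi\colon G\to S$ such that*
$$\psi(1)=\mathrm{id}_V,\qquad\psi(g^{-1})=\psi(g)^{-1},\qquad\psi(g)\circ\psi(h)\subseteq\psi(gh),$$
*and every element of $S$ is a restriction of some $\psi(g)$.*

We apply it to the isometries and use the standard globalization of a partial group action [19].

**Lemma 6.** *There is a finite group $G$ acting on a finite set $M\supseteq V$ with the following properties.*

1. *Every isometry is a restriction of some $g\in G$.*
2. *If $g\in G$ and both $\bar v$ and $g\bar v$ are tuples from $V$, then $g$ maps $\langle\bar v\rangle$ isometrically onto $\langle g\bar v\rangle$, and $gf(\bar v)=f(g\bar v)$ for all $f$.*

*Proof.* Take $G$ and $\psi$ from Theorem 5. On $G\times V$, put $(g,v)\sim(h,w)$ iff $\psi(h^{-1}g)(v)=w$. The three displayed conditions make $\sim$ reflexive, symmetric and transitive. Let $M$ be the quotient, with the action $k[g,v]=[kg,v]$. The map $v\mapsto[1,v]$ is injective, and we identify $V$ with its image.

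For $v,w\in V$ we have $gv=w$ iff $\psi(g)(v)=w$. This gives 1. In the situation of 2, the tuple $\bar v$ lies in the domain of the isometry $\psi(g)$. That domain is closed, so it contains $\langle\bar v\rangle$, and Lemma 3 applies. ∎

Property 1 is an extension property for partial automorphisms, as studied in [15, 22]; see [26] for a recent result of this kind for Steiner systems. Property 2 will preserve the non-unary FDs. Generating uniform marginals by a group action is an idea of Chan and Yeung [5].

**Theorem 7.** *Every team over a positive semiring has a $\mathcal C_1$-replica.*

*Proof.* Take $G$ and $M$ from Lemma 6. Choose distinct primes $p_C>|G|$, one for each closed set $C$. Let $I$ be the set of all pairs $(C,h)$ with $C$ closed and $h\in G$, and let
$$R=\prod_{(C,h)\in I}\mathbb Z/p_C\mathbb Z .$$
For a tuple $\bar m$ from $M$, put
$$I(\bar m)=\{(C,h)\in I:\text{some entry of $\bar m$ lies outside }hC\}.$$
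For $(g,r)\in G\times R$ and $v\in V$, define
$$t_{g,r}(v)=\big(gv,\ r{\restriction}I(gv)\big).$$
Applied to the variables, $t_{g,r}$ is an assignment on $D$. Let $\mathbb Y(t)$ be the number of pairs $(g,r)$ that give the assignment $t$.

The value $t_{g,r}(\bar v)$ determines, and is determined by, the pair $(g\bar v,\ r{\restriction}I(g\bar v))$. Moreover, $I(g\bar v)=\{(C,gh):(C,h)\in I(\bar v)\}$. Hence all values of $t_{g,r}(\bar v)$ are attained equally often, and their number is
$$N(\bar v)=|G\bar v|\prod_C p_C^{\,e_C(\bar v)},\qquad e_C(\bar v)=|\{h\in G:h^{-1}\bar v\not\subseteq C\}| .$$
Here $G\bar v$ is the orbit of the tuple $\bar v$.

*Claim.* $N(\bar v)=N(\bar w)$ iff $\langle\bar v\rangle$ and $\langle\bar w\rangle$ are isometric.

By Lemma 6(2), $g$ fixes $\bar v$ iff it fixes $\langle\bar v\rangle$ pointwise. Likewise, $h^{-1}\bar v\subseteq C$ iff $h^{-1}\langle\bar v\rangle\subseteq C$. Thus $N(\bar v)$ depends only on $\langle\bar v\rangle$. An isometry $\langle\bar v\rangle\to\langle\bar w\rangle$ extends to some $g\in G$, and then $N(\bar v)=N(g\bar v)=N(\bar w)$.

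Conversely, suppose that $N(\bar v)=N(\bar w)$. No $p_C$ divides the size of an orbit, so $e_C(\bar v)=e_C(\bar w)$ for every $C$. For $C=\langle\bar v\rangle$, this number is less than $|G|$. Hence $h^{-1}\bar w\subseteq\langle\bar v\rangle$ for some $h$. By Lemma 6(2), $\langle\bar w\rangle$ embeds isometrically in $\langle\bar v\rangle$. By symmetry and finiteness, the embedding is onto. This proves the claim.

We now check (R1) and (R2) for each kind of atom.

*MDEs.* All marginals of $\mathbb Y$ are uniform. So $\bar x\approx^*\bar y$ holds in $\mathbb Y$ iff it holds in $Y$ iff $N(\bar x)=N(\bar y)$. By the claim and Lemma 3(3), this is equivalent to $\mathbb X\models\bar x\approx^*\bar y$.

*FDs.* The atom $\bar x\to\bar y$ holds in $\mathbb Y$, or equivalently in $Y$, iff $N(\bar x)=N(\bar x\bar y)$. Since $\langle\bar x\rangle\subseteq\langle\bar x\bar y\rangle$, the claim shows that this happens iff these two sets are equal. That is the case iff $\mathbb X\models\bar x\to\bar y$.

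*MIs.* If $\mathbb X\models\bar x\approx\bar y$, then $\bar y=k\bar x$ for some $k\in G$, by Lemmas 3(2) and 6(1). Thus $t_{g,r}(\bar y)=t_{gk,r}(\bar x)$ for all $g,r$, and $\mathbb Y\models\bar x\approx\bar y$. Conversely, if $Y(\bar x)$ and $Y(\bar y)$ intersect, then $\bar x$ and $\bar y$ lie in one orbit. Lemma 6(2) then gives $\lambda_{\bar x}=\lambda_{\bar y}$. ∎

### 4.2 Independence atoms

In this subsection $K$ is commutative and multiplicatively cancellative. We embed $K$ in a semifield and divide all weights by their sum, which does not affect any atom. All laws then have total weight $1$, and $\bar x\perp\bar y$ says that $\lambda_{\bar x\bar y}=\lambda_{\bar x}\otimes\lambda_{\bar y}$.

A function $A^k\to K$ of total weight $1$ *splits* if it is the product of its marginals on two complementary nonempty sets of coordinates. The next lemma is a form of the minimal-atom argument of Geiger, Paz and Pearl [10].

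**Lemma 8.** *If $\lambda$ and $\mu$ both split and have the same marginals on all proper subsets of the coordinates, then $\lambda=\mu$.*

*Proof.* Let $\lambda$ split along $P$ and $\mu$ along $Q$. The marginals of $\lambda$ on $P$ and on its complement are also marginals of $\mu$, so each factors along $Q$. Hence $\lambda$ is the product of the common marginals on the nonempty cells determined by $P$ and $Q$. By symmetry, so is $\mu$. ∎

**Theorem 9.** *Every team over a positive, commutative and multiplicatively cancellative semiring has a $\mathcal C_2$-replica.*

*Proof.* Let $V^+$ be the set of nonconstant functions in $V$. Consider each tuple $\bar u$ of $k\ge2$ distinct elements of $V^+$ whose law $\lambda$ does not split. Introduce symbols $(\lambda,1),\dots,(\lambda,k)$, and call the map $u_i\mapsto(\lambda,i)$ the *pattern* of $\bar u$. A partial map $\alpha$ from $V^+$ to the symbols is *free* if it contains no pattern.

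We define a random free map by its Möbius parameters, a standard device for marginal independence models [8]. For rational $\varepsilon>0$, put
$$m(\alpha)=\begin{cases}\varepsilon^{|\alpha|}&\text{if $\alpha$ is free,}\\0&\text{otherwise,}\end{cases}\qquad P(\alpha)=\sum_{\beta\supseteq\alpha}(-1)^{|\beta|-|\alpha|}m(\beta).$$
If $\alpha$ is not free, then $P(\alpha)=0$. If it is free, then $P(\alpha)=\varepsilon^{|\alpha|}(1+O(\varepsilon))$, and we fix $\varepsilon$ so small that all these numbers are positive. Möbius inversion gives $\sum_{\beta\supseteq\alpha}P(\beta)=m(\alpha)$, and $m(\emptyset)=1$. So $P$ is the distribution of a random partial map $W$ whose possible values are exactly the free maps. For $U\subseteq V^+$, a second inversion gives
$$\Pr[W{\restriction}U=\alpha]=\sum_{\beta\supseteq\alpha,\ \operatorname{dom}\beta\subseteq U}(-1)^{|\beta|-|\alpha|}m(\beta).\tag{1}$$

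Assign distinct primes $p_\lambda$ to the laws $\lambda$ of single elements of $V^+$, all larger than the number of partial maps. For $v\in V^+$, let $r(v)$ be uniform on $\{1,\dots,p_{\lambda_v}\}$, with the $r(v)$ independent of each other and of $W$. Put $Z(v)=(W(v),r(v))$, treating "undefined" as a value of $W(v)$. For constant $v$, put $Z(v)=*$. The replica is the random assignment
$$t(x)=\Big(\lambda_x,\ \big(Z(f(x))\big)_{f\colon A\to A}\Big).$$

The construction has two properties.

(a) *If $\lambda_{\bar v}=\lambda_{\bar w}$, then $Z(\bar v)$ and $Z(\bar w)$ are identically distributed.* An isometry taking $\bar v$ to $\bar w$ preserves constancy, distinctness, the primes and the patterns. Now apply (1).

(b) *If $\bar v$ and $\bar w$ are independent in $\mathbb X$, then $Z(\bar v)$ and $Z(\bar w)$ are independent.* Let $U$ and $U'$ be their sets of nonconstant entries. These are disjoint, because a nonconstant function is not independent of itself. Any tuple from $U\cup U'$ that meets both sets has a law that splits, so it has no pattern. Hence $m(\alpha\cup\alpha')=m(\alpha)m(\alpha')$ for partial maps $\alpha$ on $U$ and $\alpha'$ on $U'$. The sum (1) for $U\cup U'$ therefore factors.

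*Proof of (R1).* Applying functions to the entries preserves equality of laws and independence. So (a) and (b) give (R1) for MIs and IAs. If $y=f(x)$, then $t(x)$ determines $t(y)$, and if $y$ is constant, so is $t(y)$. If $x\approx^*y$, then $\lambda_{\pi(x)}=\lambda_y$ for some permutation $\pi$ of $A$. The family $(Z(f(\pi(x))))_f$ is a reindexing of $(Z(f(x)))_f$, and by (a) it has the distribution of $(Z(f(y)))_f$.

*Proof of (R2) for UFDs.* If $x\to y$ fails, then $y\in V^+\setminus\langle x\rangle$. Changing only $r(y)$ changes $t(y)$ but not $t(x)$. Constancy atoms are handled in the same way.

*UMDEs.* Suppose that $x\approx^*y$ fails, and that $|X(x)|\ge|X(y)|$. Then $x$ is not constant. No $f(y)$ has the law $\lambda_x$, since such an $f$ would be injective on $X(y)$ and would witness $x\approx^*y$. For each variable $u$,
$$|Y(u)|=n_u\prod_{v\in\langle u\rangle\cap V^+}p_{\lambda_v},$$
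where $n_u$ is the number of free partial maps on $\langle u\rangle\cap V^+$. Hence $p_{\lambda_x}$ divides $|Y(x)|$ but not $|Y(y)|$.

*MIs.* Suppose that $\bar x\approx\bar y$ fails. True MIs remain true when a position is deleted, so we may assume that the atom is minimal under deletion of positions. If it is unary, the first components of $t(x)$ and $t(y)$ differ. Otherwise all proper marginals agree, and by minimality no entry is constant.

If $x_i=x_j$ as functions for some $i\ne j$, then minimality gives $y_i\ne y_j$. In this case $t(x_i)=t(x_j)$ always holds, whereas $r(y_i)\neq r(y_j)$ is possible. The case $y_i=y_j$ is symmetric.

In the remaining case, each tuple consists of distinct elements of $V^+$. By Lemma 8, one of the two laws does not split, say $\lambda=\lambda_{\bar x}$. The map $x_i\mapsto(\lambda,i)$ is a pattern. The map $y_i\mapsto(\lambda,i)$ is free, since a pattern inside it would have to be the whole map, and $\lambda_{\bar y}\ne\lambda$. Thus $Y(\bar x)\ne Y(\bar y)$.

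*IAs.* Suppose that $\bar x\perp\bar y$ fails, and again assume that it is minimal under deletion of entries. Then both sides are nonempty, and each consists of distinct elements of $V^+$. If a function $v$ occurs on both sides, then $r(v)$ can be read from both, so the atom fails in $Y$.

Otherwise, $\lambda_{\bar x\bar y}$ and $\lambda_{\bar x}\otimes\lambda_{\bar y}$ are different but have the same proper marginals. By Lemma 8, $\lambda_{\bar x\bar y}$ does not split, so $\bar x\bar y$ has a pattern. Its restrictions to $\bar x$ and to $\bar y$ are free. Each of them occurs, but they never occur together. Hence $Y(\bar x\bar y)\ne Y(\bar x)\times Y(\bar y)$. ∎

### 4.3 Saturated conditional independence

We use the following known results.

**Theorem 10** ([3, 12, 23]). *Implication for FD+SCI is the same over all admissible semirings and is decidable in polynomial time. Every invalid implication has a two-row Boolean counterexample.*

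Let $\mathcal F$ be FD+SCI or UFD+IA. The second choice is needed in Section 6. Let $\mathcal A_{\mathcal F}$ consist of the following rules.

- **(A1)** The inferences between $\mathcal F$-atoms that are valid over $\mathbb B$. These are axiomatized in [4] and [14], respectively.
- **(A2)** Reflexivity, symmetry and transitivity for unary $\approx$ and $\approx^*$, and the rule $x\approx y\vdash x\approx^*y$.
- **(A3)** The cycle rules of [16]: if $x\to y$ lies on a directed cycle of UFDs and UMDEs, infer $y\to x$ and $x\approx^*y$.

These rules are sound over every admissible semiring. For (A1) this follows from Theorems 9 and 10, and (A2) is immediate. For (A3), the number of values cannot increase along an edge, so every UFD on a cycle is a bijection.

Let $\Delta$ be closed under $\mathcal A_{\mathcal F}$. As in [7, 16], consider the graph of its UFDs and UMDEs. By (A3), the strongly connected components are the $\approx^*$-classes, and the UFDs within a class are symmetric. The variables $x$ with $\emptyset\to x\in\Delta$, if any, form one class. Let $D'$ be the set of the other variables. List its classes as $E_1,\dots,E_n$ so that no UFD leads to an earlier class. Each $E_j$ is partitioned into *blocks* of mutually determining variables.

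**Lemma 11.** *Let $\Delta\subseteq\mathcal C_3$ be closed under $\mathcal A_{\mathrm{FD+SCI}}$. Some $\mathbb N$-team satisfies $\Delta$ and has a support that violates every other $\mathcal C_3$-atom.*

*Proof.* For nonempty $T\subseteq D$, let $B_T$ be a relation with two rows that differ exactly on $T$. It satisfies $\bar x\to\bar y$ iff $T$ meets $\bar x$ or misses $\bar y$. It satisfies $\bar y\perp_{\bar x}\bar z$ iff $T$ meets $\bar x$, misses $\bar y$, or misses $\bar z$. Let $\mathcal T$ be the family of those $T$ for which $B_T$ satisfies the FDs and SCIs of $\Delta$. By Theorem 10, every FD or SCI outside $\Delta$ fails in $B_T$ for some $T\in\mathcal T$.

If $T,T'\in\mathcal T$ intersect, then $T\cup T'\in\mathcal T$. This is clear for FDs. An SCI $\bar y\perp_{\bar x}\bar z$ could fail for the union only if one set missed $\bar x\bar y$ and the other missed $\bar x\bar z$. A common element would then contradict saturation.

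For $x\in D'$, let $F_x=\{y\in D':x\to y\in\Delta\}$. The members of $\mathcal T$ that omit $x$ have union $D'\setminus F_x$. By the previous paragraph, the maximal ones form a partition $\mathcal P_x$ of $D'\setminus F_x$.

For numbers $w_x\in\mathbb N$ to be chosen, form a multiset $\mathcal M$ from one copy of $\mathcal T$ and $w_x$ copies of each $\mathcal P_x$. Let $d(y)$ and $d_0(y)$ count the members of $\mathcal M$ and of $\mathcal T$ that contain $y$. Then $d(y)=0$ iff $y\notin D'$. For $y\in D'$,
$$d(y)=\sum_{x\in D'}w_x-g(y),\qquad\text{where}\quad g(y)=\sum_{x:\,y\in F_x}w_x-d_0(y).$$

We choose the $w_x$ on $E_1,\dots,E_n$ in turn. For $y\in E_j$, the number $g(y)$ is the sum of the $w_x$ over the block of $y$, plus an integer $c(y)$ that is already fixed. This integer is constant on each block, since every $T\in\mathcal T$ contains all or none of a block. Pick an integer $g_j$ larger than all these $c(y)$ and all earlier $g_i$. In each block, set $w_x=g_j-c(x)$ for one variable $x$ and $w_x=0$ for the others. Then $g=g_j$ on $E_j$. Consequently, $d(x)=d(y)$ iff $x\approx^*y\in\Delta$.

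Now take an independent fair bit for each member of $\mathcal M$. Let the value of $x$ be its $\approx$-class in $\Delta$, paired with the string in $\{0,1\}^{d(x)}$ formed by the bits of the members containing $x$. The following statements hold both for this distribution and for its support.

- $\bar x\to\bar y$ holds iff every bit seen by $\bar y$ is seen by $\bar x$.
- $\bar y\perp_{\bar x}\bar z$ holds iff every bit seen by both $\bar y$ and $\bar z$ is seen by $\bar x$.
- $x\approx^*y$ holds iff $d(x)=d(y)$.
- $x\approx y$ holds iff $x$ and $y$ have the same $\approx$-class in $\Delta$.

The first two conditions say that the atom holds in every $B_T$ with $T\in\mathcal T$. So in all four cases the atom holds iff it belongs to $\Delta$. ∎

**Theorem 12.** *Every team over a positive, commutative and multiplicatively cancellative semiring has a $\mathcal C_3$-replica.*

*Proof.* By soundness, Lemma 11 applies to the set of $\mathcal C_3$-atoms true in the team. ∎

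## 5 Non-existence of other invariant classes

Studený [25] separated relational from probabilistic implication for general CIs. We need separations within smaller classes.

**Proposition 13.** *Each of FD+IA, MDE+IA, SCI+IA, SCI+MI and SCI+MDE contains an implication that is valid over $\mathbb R_{\ge0}$ but not over $\mathbb B$. The tuples within each independence atom can be taken disjoint.*

*Proof.* **FD+IA.** Let $D_0=\{x,y,z,p,q,r,a,b,c,d\}$. Let $\Sigma_0$ consist of $q\perp r$ and the four pairs
$$\begin{array}{ll}xy\perp a,\quad aq\to xy;\qquad&xz\perp b,\quad br\to xz;\\ p\perp c,\quad cx\to p;&qr\perp d,\quad dxyzp\to qr.\end{array}$$
Let $\tau_0$ be $d\perp xyzp$.

In a probability distribution, a pair $\bar u\perp e$, $e\bar v\to\bar u$ gives $H(\bar u)\le H(\bar v\mid e)\le H(\bar v)$, where $H$ is Shannon entropy. Together with submodularity, $\Sigma_0$ therefore yields
$$\begin{aligned}H(xyzp\mid d)&\ge H(q)+H(r)\ge H(xy)+H(xz)\\&\ge H(xyz)+H(x)\ge H(xyz)+H(p)\ge H(xyzp).\end{aligned}$$
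Hence $\tau_0$ holds.

For a Boolean counterexample, choose freely $xyz\in\{000,001,010,011,100\}$, $p\in\{0,1\}$ and $q,r\in\{0,1,2\}$. Put
$$\begin{array}{ll}a=(2x+y+q)\bmod3,\qquad&b=(2x+z+r)\bmod3,\\ c=(x+p)\bmod2,&d=(8x+4y+2z+p+3q+r)\bmod10.\end{array}$$
The numbers $2x+y$ and $2x+z$ range over $0,1,2$, the number $8x+4y+2z+p$ ranges over $0,\dots,9$, and $3q+r$ ranges over $0,\dots,8$. Each of these numbers determines the variables in it, so the FDs hold. The four paired IAs are seen by varying $q$, $r$, $x$ and $xyzp$, respectively, and $q\perp r$ is clear. The value $d=9$ occurs, but never with $xyzp=0000$. So $\tau_0$ fails.

**MDE+IA.** Replace each FD $\bar u\to\bar v$ of $\Sigma_0$ by the equivalent atom $\bar u\approx^*\bar u\bar v$.

**SCI+IA.** We eliminate the FDs by duplicating variables, a known device (cf. [20]). Add a variable $v'$ for each $v\in D_0$. Write $\bar u\twoheadrightarrow v$ for the SCI stating that, given $\bar u$, the variable $v$ is independent of all remaining variables. Let $\Sigma_1$ consist of

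- the IAs of $\Sigma_0$;
- the atoms $v\twoheadrightarrow v'$ and $v'\twoheadrightarrow v$, for $v\in D_0$;
- the atoms $\bar u\twoheadrightarrow v$, for each FD $\bar u\to\bar v$ of $\Sigma_0$ and each entry $v$ of $\bar v$.

Setting $v'=v$ in the relation above shows that $\Sigma_1\not\models_{\mathbb B}\tau_0$.

Now take a distribution satisfying $\Sigma_1$. View the possible values of $vv'$ as the edges of a bipartite graph, and let $v^*$ be the connected component of the random edge. Then $v^*$ is a function of $v$ and also a function of $v'$. The conditional distribution of the other variables given $vv'$ depends only on $v$, and also only on $v'$, so it depends only on $v^*$. By the chain rule:

(†) Given all starred variables, the pairs $vv'$ are independent, and the distribution of each pair depends only on its own $v^*$.

The starred variables inherit the IAs of $\Sigma_0$. They also satisfy its FDs. Indeed, $\bar u\twoheadrightarrow v$ gives $v\perp_{\bar u}v'$, so $H(v^*\mid\bar u)=0$, and (†) gives $H(v^*\mid\bar u^*)=H(v^*\mid\bar u)$. By the first case, $d^*\perp x^*y^*z^*p^*$. Then (†) gives $\tau_0$.

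**SCI+MI and SCI+MDE.** For each of the six IAs $\bar u\perp\bar v$ in $\Sigma_0\cup\{\tau_0\}$, add two fresh tuples $\bar u^\circ$ and $\bar v^\circ$. Add the premises $\bar u\approx\bar u^\circ$ and $\bar v\approx\bar v^\circ$, and SCIs stating that each fresh tuple is independent of all other variables. Under these premises, $\bar u\perp\bar v$ is equivalent to $\bar u\bar v\approx\bar u^\circ\bar v^\circ$. The same holds with $\approx^*$ in place of $\approx$ throughout: compare entropies over $\mathbb R_{\ge0}$, and numbers of values over $\mathbb B$.

Make these replacements in $\Sigma_1$ and $\tau_0$, and read the atoms $\bar u\twoheadrightarrow v$ over the enlarged set of variables. A distribution satisfying the new premises restricts to a model of $\Sigma_1$, so it satisfies the new conclusion. The Boolean counterexample extends by taking its Cartesian product with copies of the required projections. ∎

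*Proof of Theorem 1.* Condition 3 implies condition 1 by Lemma 2 and Theorems 7, 9 and 12. A class without independence atoms that satisfies condition 3 lies in $\mathcal C_1$, so all its admissible semirings are covered. Condition 1 trivially implies condition 2.

Suppose that condition 3 fails. If $\mathcal C$ includes UIND or UMDI, then condition 2 fails, because these atoms are symmetric over $\mathbb R_{\ge0}$ but not in the relation $\{00,01\}$ [18]. If $\mathcal C$ includes CI, it includes SCI+IA. In the remaining cases, $\mathcal C$ includes IA or SCI, since $\mathcal C\not\subseteq\mathcal C_1$. If it includes IA, then it includes FD, MDE or SCI, since $\mathcal C\not\subseteq\mathcal C_2$. If it includes SCI but not IA, then it includes MI or MDE, since $\mathcal C\not\subseteq\mathcal C_3$. In each of these cases Proposition 13 applies. ∎

## 6 Armstrong relations and complexity results

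The direct product of relations over $D$ pairs their values in each variable. An FD, MI or CI holds in a product of nonempty relations iff it holds in every factor [9].

**Corollary 14.** *Let $\Sigma$ be a finite set of $\mathcal C_i$-atoms over $D$, where $i\in\{1,2,3\}$. There is one $\mathbb N$-team whose image in every admissible semiring $L$ satisfies exactly the $\mathcal C_i$-atoms $\tau$ over $D$ with $\Sigma\models_L\tau$.*

*Proof.* Up to equivalence, there are finitely many atoms over $D$. For each $\tau$ not implied by $\Sigma$, take a Boolean counterexample $X_\tau$. Form the direct product with $n_\tau\geq1$ copies of each $X_\tau$. It satisfies $\Sigma$ and violates every non-implied FD, MI, IA or SCI of the class. A non-implied MDE $\bar x\approx^*\bar y$ holds in it only if
$$\sum_\tau n_\tau\log\frac{|X_\tau(\bar x)|}{|X_\tau(\bar y)|}=0,$$
which is a nontrivial linear equation. Choose the $n_\tau$ outside these finitely many hyperplanes. Then take a replica of the product and apply Lemma 2. ∎

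**Theorem 15.** *Let $\mathcal F$ be FD+SCI or UFD+IA. Over every positive, commutative and multiplicatively cancellative semiring, $\mathcal A_{\mathcal F}$ is sound and complete for $\mathcal F$+UMI+UMDE, and the implication problem is in P.*

*Proof.* Soundness was shown in Section 4.3. For FD+SCI, completeness follows from Lemma 11 and the argument of Lemma 2.

For UFD+IA, Theorem 1 lets us work over $\mathbb B$. Let $\Delta$ be closed under the rules. Start with a relation satisfying exactly the UFDs and IAs of $\Delta$, obtained as a product of counterexamples.

For a block $B$, let $T_B$ be the set of variables that determine $B$ according to $\Delta$. Consider a relation with $k_B$ rows, any two of which differ exactly on $T_B$. It satisfies the UFDs of $\Delta$. It also satisfies the IAs, since an IA with a member of $T_B$ on each side would force $B$ to be constant. Multiplying by this relation therefore leaves the true UFDs and IAs unchanged. It multiplies by $k_B$ the number of values of each variable in $T_B$.

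Process the classes in the order $E_n,\dots,E_1$. For the blocks of $E_j$, choose the $k_B$ so that all variables of $E_j$ get the same number of values, larger than $1$ and than the numbers used before. This does not affect the classes already processed. Finally, rename the values of each $x$ as the pairs $([x],1),([x],2),\dots$, where $[x]$ is its $\approx$-class. The resulting relation satisfies exactly $\Delta$, which proves completeness.

To decide implication, alternately add all UFDs given by (A1) and all consequences of (A2) and (A3). The first step takes polynomial time by [3] and [14], and the second is graph reachability. Only unary atoms are added, so the process stops after $O(|D|^2)$ rounds. A marginal atom is implied iff it is in the resulting set. An $\mathcal F$-atom is implied iff it follows from that set by (A1). ∎

For binary marginal identities, we adapt the word-problem reductions of Mitchell [21] and of Chandra and Vardi [6] to groups.

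**Theorem 16.** *Over every positive semiring, implication for UFDs and MIs of arity at most two is not recursively enumerable. Hence, over every admissible semiring, $\mathcal C_1$ and $\mathcal C_2$ have undecidable implication problems and no recursively enumerable sound and complete axiomatization.*

*Proof.* By Theorem 1, we may work over $\mathbb B$. There non-implication is recursively enumerable, so it suffices to prove undecidability.

By Slobodskoi's theorem [24], it is undecidable whether finitely many equations between words in given symbols imply a further equation in all finite groups. By naming inverses and subwords, we may assume that the symbols are $g_0,\dots,g_n$, that each premise has the form $g_ig_j=g_k$, that $g_0g_0=g_0$ is a premise, and that the conclusion is $g_1=g_0$.

Take variables $x,y_0,\dots,y_n$, and a variable $z_e$ for each premise $e$. Let $\Sigma$ contain $x\to y_i$ and $x\approx y_i$ for all $i$. For each premise $e\colon g_ig_j=g_k$, add
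$$xy_i\approx y_jz_e\qquad\text{and}\qquad xz_e\approx xy_k.$$
Let $\tau$ be $xy_1\approx xy_0$.

In a finite relation satisfying $\Sigma$, we have $y_i=f_i(x)$ for permutations $f_i$ of $X(x)$. The two atoms for $e$ give $f_if_j=f_k$, and $\tau$ says that $f_1=f_0$. Conversely, a solution of the premises in a finite group gives a model of $\Sigma$. It has one row for each group element $h$, with $x=h$, $y_i=g_ih$ and $z_e=g_kh$. This model satisfies $\tau$ iff $g_1=g_0$. ∎

## 7 Conclusion and Open Questions

Among the unions of the thirteen classes, implication is independent of the admissible semiring exactly within $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_3$. Every failure of invariance already appears between relations and probability distributions. Invariance does not require decidability, since two of the three maximal classes are undecidable. We leave two questions open.

1. How large must a $\mathcal C_1$-replica be in terms of the original team? We have not tried to bound the group in Theorem 7.
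2. How does implication for FDs with weighted inclusion dependencies vary with the ordered semiring? Our construction uses the symmetry of the atoms and does not apply to them.
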